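# A Short Proof of the First and Second Order Characterizations of Pseudoconcave Vector Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cambini and Martein characterized the twice differentiable $(C^*,\mathrm{Int}(C))$-pseudoconcave functions on an open convex set, where $C$ is a closed convex pointed cone with nonempty interior and $\mathrm{Int}(C)\subseteq C^*\subseteq C$. We give a short, self-contained proof of their theorem under the same assumptions. Along a direction annihilated by the Jacobian, their Hessian condition is equivalent to local efficiency for every twice differentiable function. The second order characterization is therefore a restatement of the first order one, and both follow from one elementary limit rule.

**Keywords** Vector Optimization, Generalized Concavity, Efficiency.

**AMS Math. Subj. Class.** 90C26, 90C29, 26B25

## 1 Introduction

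Scalar pseudoconcavity can be recognized from the behaviour of a function along the lines on which it is stationary [5]. For the vector valued pseudoconcave functions introduced in [2], the corresponding result is the second order characterization of Cambini and Martein [3, Theorem 13]. Its proof in [3] is the only one known to us.

That proof obtains necessity from a line segment property involving an auxiliary vector [3, Theorems 1 and 3] and from a second order necessary condition [3, Theorem 12]. Sufficiency requires a further preliminary result [3, Theorem 2] and a separate case analysis.

In this note we show that the Hessian condition only rephrases local efficiency, whether or not the function has any generalized concavity. The second order theorem then needs no necessity or sufficiency argument of its own. The line segment property and the second order necessary condition also drop out of the proof.

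The passage to the limit that we use is standard, and instances of it occur in [3]. Our contribution is the reduction just described. The proof is complete at the end of Section 4. Section 5 recovers the other vector characterizations of [3] and its second order necessary condition.

## 2 Definitions and preliminary results

The following assumptions, which are those of [3], hold throughout:

i) $A\subseteq\mathbb R^n$ is open and convex, and $f:A\to\mathbb R^m$ is differentiable, with Jacobian $J_f$;

ii) $C\subset\mathbb R^m$ is a closed convex pointed cone with nonempty interior $\mathrm{Int}(C)$ and boundary $\mathrm{Fr}(C)$, so that $0\in\mathrm{Fr}(C)$;

iii) $C^*$ is a cone with $\mathrm{Int}(C)\subseteq C^*\subseteq C$.

The words "for small $\lambda$" mean "for every $\lambda$ in some interval $(0,\lambda^*)$, $\lambda^*>0$".

**Definition 1** ([2,3]). The function $f$ is *$(C^*,\mathrm{Int}(C))$-pseudoconcave* if, for all distinct $x,x_0\in A$,
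$$f(x)-f(x_0)\in C^*\ \Longrightarrow\ J_f(x_0)(x-x_0)\in\mathrm{Int}(C).$$
Given cones $C^1,C^2$ between $\mathrm{Int}(C)$ and $C$, it is *locally $(C^1,C^2)$-quasiconcave* if, for all distinct $x,x_0\in A$,
$$f(x)-f(x_0)\in C^1\ \Longrightarrow\ f(x_0+\lambda(x-x_0))-f(x_0)\in C^2\ \text{ for small }\lambda .$$

A *half-line* is a pair $(x_0,d)$ with $x_0\in A$ and $d\in\mathbb R^n$, $d\ne0$. We attach to it
$$\phi(\lambda)=f(x_0+\lambda d),\qquad v=\phi'(0)=J_f(x_0)d,\qquad w=\phi''(0)=d^TH_f(x_0)d,$$
where $w\in\mathbb R^m$ is used only when $f$ is twice differentiable.

**Definition 2.** A step $\lambda>0$ is *improving* if $x_0+\lambda d\in A$ and $\phi(\lambda)-\phi(0)\in C^*$. The half-line is *locally efficient* if no small step is improving.

Local efficiency is the condition, written in [3], that $\phi(\lambda)$, $\lambda\ge0$, has a local $C^*$-efficient point at $\lambda=0$. Putting $x=x_0+\lambda d$ in Definition 1, we see that:

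- $f$ is $(C^*,\mathrm{Int}(C))$-pseudoconcave if and only if $v\in\mathrm{Int}(C)$ on every half-line with an improving step;
- $f$ is locally $(C^*,C^*)$-quasiconcave if and only if all small steps are improving on every half-line with an improving step.

**Lemma 1.** *Let $k>0$ and let $\psi(\lambda)/\lambda^k\to a$ in $\mathbb R^m$ as $\lambda\to0^+$. If $a\in\mathrm{Int}(C)$, then $\psi(\lambda)\in\mathrm{Int}(C)$ for small $\lambda$. If $a\notin C$, then $\psi(\lambda)\notin C$ for small $\lambda$.*

*Proof.* Both $\mathrm{Int}(C)$ and $\mathbb R^m\setminus C$ are open and invariant under multiplication by positive numbers. ∎

Take $\psi(\lambda)=\phi(\lambda)-\phi(0)$ and $k=1$. Since $\mathrm{Int}(C)\subseteq C^*\subseteq C$, we get
$$
\begin{aligned}
v\in\mathrm{Int}(C)&\ \Longrightarrow\ \text{all small steps are improving},\\
v\notin C&\ \Longrightarrow\ \text{the half-line is locally efficient}.
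\end{aligned}\tag{1}
$$

## 3 First Order Characterizations

In the scalar case, pseudoconvexity is semistrict quasiconvexity together with a non-stationarity condition along lines; see Ivanov [7, Theorem 5]. Related criteria in terms of critical points are due to Crouzeix and Ferland [4] and, for vector functions with $C^*=\mathrm{Int}(C)$, to Ivanov [6].

The next statement combines [3, Theorems 3, 9 and 10] in the form we need. Its sufficiency part follows the argument of [3, Theorem 10].

**Theorem 1.** *The function $f$ is $(C^*,\mathrm{Int}(C))$-pseudoconcave if and only if:*

*i) $f$ is locally $(C^*,C^*)$-quasiconcave, and*

*ii) every half-line with $v\in\mathrm{Fr}(C)$ is locally efficient.*

*Proof.* ⇒) A half-line with an improving step has $v\in\mathrm{Int}(C)$. By (1) all its small steps are improving, which gives i). A half-line with $v\in\mathrm{Fr}(C)$ has no improving step at all, which gives ii).

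⇐) By i), a half-line with an improving step is not locally efficient. This excludes $v\notin C$ by (1), and $v\in\mathrm{Fr}(C)$ by ii). Hence $v\in\mathrm{Int}(C)$. ∎

## 4 Second Order Characterizations

The scalar criterion of Diewert, Avriel and Zang [5] asks that, in a stationary direction, the second derivative be negative, or else vanish at a local maximum along the line. Its vector counterpart is the main theorem of [3].

**Theorem 2** ([3, Theorem 13]). *Let $f$ be twice differentiable. Then $f$ is $(C^*,\mathrm{Int}(C))$-pseudoconcave if and only if:*

*i) $f$ is locally $(C^*,C^*)$-quasiconcave;*

*ii) every half-line with $v=0$ satisfies*
$$w\notin C,\quad\text{or}\quad\big(w\in\mathrm{Fr}(C)\text{ and the half-line is locally efficient}\big);\tag{2}$$

*iii) every half-line with $v\in\mathrm{Fr}(C)\setminus\{0\}$ is locally efficient.*

*Proof.* By Theorem 1, and since $0\in\mathrm{Fr}(C)$, it suffices to show that (2) is equivalent to local efficiency when $v=0$. In that case Taylor's formula gives $(\phi(\lambda)-\phi(0))/\lambda^2\to w/2$, so by Lemma 1 the implications (1) hold with $w$ in place of $v$. Thus (2) and local efficiency both hold if $w\notin C$, and both fail if $w\in\mathrm{Int}(C)$. If $w\in\mathrm{Fr}(C)$, they are the same statement. ∎

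Note that the equivalence between (2) and local efficiency uses no generalized concavity. The Hessian decides local efficiency when $w\notin\mathrm{Fr}(C)$, and the next example shows that it need not do so otherwise.

*Example 1.* Let $A=\mathbb R$, $C=\mathbb R^2_+$, $x_0=0$ and $d=1$. The functions $(x^2,x^3)$ and $(x^2,-x^3)$ both have $v=0$ and $w=(2,0)$. Every step is improving for the first function, and none is for the second.

## 5 Further Results

The results of this section are not needed for Theorem 2. We begin with the remaining vector characterizations of [3], namely its Theorems 8, 11 and 15. Condition v) below is the local vector form, given in [3], of the property of Thompson and Parke [8].

Put $S(x_0)=\{x\in A: J_f(x_0)(x-x_0)\notin\mathrm{Int}(C)\}$. The point $x_0$ is *globally $C^*$-efficient* on this set if no $x\in S(x_0)\setminus\{x_0\}$ satisfies $f(x)-f(x_0)\in C^*$. It is *locally $C^*$-efficient* if there is no such $x$ in some neighbourhood of $x_0$.

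**Theorem 3.** *The following conditions are equivalent:*

*i) $f$ is $(C^*,\mathrm{Int}(C))$-pseudoconcave;*

*ii) no half-line with $v\notin\mathrm{Int}(C)$ has an improving step;*

*iii) every $x_0\in A$ is globally $C^*$-efficient on $S(x_0)$;*

*iv) $f$ is locally $(C^*,C^*)$-quasiconcave and every $x_0\in A$ is locally $C^*$-efficient on $S(x_0)$;*

*v) whenever $x,x_0\in A$ are distinct and $f(x)-f(x_0)\in C^*$, there is $\xi\in\mathrm{Int}(C)$ such that*
$$f(x_0+\lambda(x-x_0))\in f(x_0)+\lambda(1-\lambda)\xi+C\quad\text{for small }\lambda.$$

*Proof.* Conditions ii) and iii) are the contrapositive of the definition of pseudoconcavity.

i) ⇒ iv) This follows from iii) and Theorem 1.

iv) ⇒ i) If $v\in\mathrm{Fr}(C)$, then $x_0+\lambda d\in S(x_0)$ for small $\lambda$. The half-line is therefore locally efficient, and Theorem 1 applies.

i) ⇔ v) Let $d=x-x_0$ and apply Lemma 1 to $\psi(\lambda)=\phi(\lambda)-\phi(0)-\lambda(1-\lambda)\xi$, for which $\psi(\lambda)/\lambda\to v-\xi$. If $v\in\mathrm{Int}(C)$, the choice $\xi=v/2$ gives $\psi(\lambda)\in C$ for small $\lambda$. Conversely, if $\xi\in\mathrm{Int}(C)$ and $\psi(\lambda)\in C$ for small $\lambda$, then $v\in\xi+C\subseteq\mathrm{Int}(C)$. ∎

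We turn to the second order necessary condition, whose scalar form goes back to Arrow and Enthoven [1]. In [3, Theorem 12] it is proved for three classes of functions:

- the $(C^*,\mathrm{Int}(C))$-pseudoconcave functions;
- the $(C^*,C\setminus\{0\})$-pseudoconcave functions, defined by writing $C\setminus\{0\}$ for $\mathrm{Int}(C)$ in the first implication of Definition 1;
- the locally $(\mathrm{Int}(C),C)$-quasiconcave functions.

For the third class, the proof in [3] invokes an existence theorem for maximal points. This can be avoided. All three classes are *weakly $(\mathrm{Int}(C),C)$-quasiconcave* [2,3], that is,
$$f(x)-f(x_0)\in\mathrm{Int}(C)\ \Longrightarrow\ J_f(x_0)(x-x_0)\in C\qquad(x,x_0\in A).\tag{3}$$
For the first two classes this holds by definition, and for the third by Lemma 1. It then suffices to move one endpoint slightly while a strict inequality persists, a familiar device used for instance in [6, Theorem 1].

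**Theorem 4.** *If $f$ is twice differentiable and satisfies (3), then $w\notin\mathrm{Int}(C)$ on every half-line with $v=0$.*

*Proof.* Suppose that $v=0$ and $w\in\mathrm{Int}(C)$. By Taylor's formula and Lemma 1, there is $t>0$ with $\phi(t)-\phi(0)\in\mathrm{Int}(C)$. For $s<0$ close to $0$ we have $x_0+sd\in A$ and, by continuity, $\phi(t)-\phi(s)\in\mathrm{Int}(C)$. Then (3) gives $(t-s)\phi'(s)\in C$, so that $\phi'(s)/s\in-C$. Since $\phi'(0)=0$, letting $s\to0^-$ yields $w\in-C$. As $C$ is pointed, $w=0$, which contradicts $w\in\mathrm{Int}(C)$. ∎
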